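# Approximation limits for multi-label cooperative cuts with proportional costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jegelka and Bilmes extended cooperative cuts to $K$ labels and gave the approximation factor $\beta(1+\gamma)$. Here $\beta$ is the loss from replacing submodular costs by edge weights, and $\gamma$ bounds the ratio between the costs of different labels. We determine how far this factor can be improved on directed graphs when all label costs are multiples of one submodular function.

For fixed large $\gamma$ and fixed $K\ge\ln\gamma$, the best factor is $\beta\exp(\Theta(\sqrt{\log\gamma\,\log\min\{K,\gamma\}}))$, assuming the Unique Games Conjecture and $\mathrm{NP}\ne\mathrm{RP}$. For $n$ nodes, $\gamma\le n$ and an unrestricted number of labels, it is $\beta\exp((\log n)^{1/2+o(1)})$, assuming only that NP has no randomized quasi-polynomial algorithms. The lower bounds hold for every fixed integer $\beta\ge1$, and hence already for pairwise energies.

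## 1. Introduction

Approximate MAP inference is well understood for pairwise potentials that form a metric on the labels. Expansion moves [2] and linear programming [16] give a factor of two for the Potts model, and general metrics admit logarithmic factors. These guarantees use the symmetry of the potentials. Less is known when the two sides of a boundary are charged differently.

Cooperative cuts [10] lead to such asymmetric energies. They measure a set of cut edges by a submodular function. In the multi-label model M2 of Jegelka and Bilmes [9], each label pays its own submodular cost for the edges leaving its region. Those authors combine modular upper bounds with expansions and state the factor $\beta(1+\gamma)$. We ask what the best factor is when the label costs differ only in scale.

**Definition 1 (Proportional multi-label cooperative cut).** *The input is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n$ nodes, a set $\mathcal L$ of $K$ labels with weights $\lambda_k>0$, unary terms $\psi_u\ge0$, and a nondecreasing submodular function $f:2^{\mathcal E}\to\mathbb R_+$ with $f(\emptyset)=0$. The goal is to minimize*

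$$E(\mathbf x)=\sum_{u\in\mathcal V}\psi_u(x_u)+\sum_{k\in\mathcal L}\lambda_k f(\Gamma_k(\mathbf x)),\qquad \Gamma_k(\mathbf x)=\{(u,v)\in\mathcal E\mid x_u=k,\ x_v\ne k\}. \tag{1}$$

Oracle lower bounds are known for binary cooperative cuts [11], and curvature bounds explain why a loss such as $\beta$ appears [8]. They do not address $\gamma$. For directed metrics, Hirai and Mizutani [7] study exact solvability.

The closest hardness results concern submodular cost allocation [4]. With unrelated costs for the labels, that problem has no finite approximation factor unless $\mathrm P=\mathrm{NP}$ [5]. For its special case of hypergraph labeling with $r$ colors, Mirzakhani and Vondrák [18] prove hardness $r-1-\epsilon$ under the Unique Games Conjecture. With one additional cheap label, this gives a lower bound for (1) that is linear in $K$ when $\gamma\ge K$.

We nest such instances to obtain bounds that are superpolynomial in $K$ when $\log\gamma\gg\log K$. A new rounding algorithm then shows that the nesting is essentially the worst case.

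## 2. Proportional cooperative cut models

Let $w(e)=f(\{e\})$ and $w(A)=\sum_{e\in A}w(e)$. Submodularity gives $f\le w$. We call $f$ *$\beta$-bounded* if also $w\le\beta f$, and we put $\gamma=\max_k\lambda_k/\min_k\lambda_k$. These correspond to the parameters of [9] for the upper bound taken at the empty set. If $\beta=1$, then $f=w$ is *modular*, and a cut edge $e=(u,v)$ costs $\lambda_{x_u}w(e)$.

The function $f$ is given by a value oracle. A randomized algorithm *attains factor $\rho$* if its output has energy at most $\rho\min E$ with probability at least $2/3$.

**Theorem 1.** *Assume the Unique Games Conjecture and $\mathrm{NP}\ne\mathrm{RP}$. Fix integers $\beta\ge1$, $\gamma\ge\gamma_0$ and $K\ge\ln\gamma$, where $\gamma_0$ is an absolute constant. On $\beta$-bounded instances with at most $K$ labels and weight ratio at most $\gamma$, no randomized polynomial-time algorithm attains factor*

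$$\beta\exp\Big(\tfrac1{12}\sqrt{\ln\gamma\,\ln\min\{K,\gamma\}}\Big).$$

A proof of the conjecture [13] has been announced [20]. We keep it as a hypothesis, and the next theorem does not use it.

**Theorem 2.** *There is a constant $c>0$ such that the following holds for every fixed integer $\beta\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{RTIME}(N^{O(\log N)})$, no randomized polynomial-time algorithm attains factor $\beta\exp(c\sqrt{\ln n})$ on $\beta$-bounded instances with $\gamma\le n$.*

**Theorem 3.** *Let $S=\lceil\log_2(10n\gamma)\rceil$ and $\kappa=\min\{K,\ 4S(4\ln n+5)\}$. On $\beta$-bounded instances, a randomized algorithm with running time polynomial in the input size and $\gamma$ attains factor*

$$\beta\cdot\min\Big\{2\gamma,\ 50\exp\big(3\sqrt{\ln\gamma\,\ln(9\kappa)}\big)\Big\}.$$

Thus Theorem 1 is tight up to the constant in the exponent. Theorem 2 is tight up to a factor $O(\sqrt{\log\log n})$ in the exponent. As in [9], the algorithm needs $w\le\beta f$ only on the boundaries of an optimal labeling.

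Local optimality under expansions does not give such a guarantee, even if the moves are exact. Take one edge $(u,v)$ of weight $1$ and labels $a,b,*$ of weights $\gamma,\gamma,1$. Put $\psi_u(a)=1$, $\psi_v(a)=\gamma$ and $\psi_u(*)=\psi_v(b)=0$, and let the other unary values be $2+\gamma$. The labeling $(a,a)$ costs $1+\gamma$ and no expansion improves it, whereas $(*,b)$ costs $1$.

Section 3 amplifies a hardness gap by nesting, and Section 4 multiplies the gap by $\Omega(\beta)$. Section 5 supplies the initial gaps and proves Theorems 1 and 2. Sections 6 and 7 prove Theorem 3.

## 3. Nested labelings

In *hypergraph labeling*, each point $p$ of a hypergraph has a nonempty list of colors from $[r]$, and each hyperedge $h$ has a weight $\omega_h$. A coloring picks one color from each list. Its cost is the total weight of the hyperedges that are not monochromatic.

For $g>1$ and $W\ge1$, an *$(r,g,W)$-gap instance* has hyperedges of size at most $r$ and total weight at most $W$. Its optimum is promised to be either at most $1/g$ (*yes*) or at least $1$ (*no*).

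**Lemma 1.** *Take an $(r,g,W)$-gap instance with $N$ points and hyperedges in total, and integers $L\ge1$ and $R\ge2rWLg^L$. One can construct, in time polynomial in its size, a modular instance of (1) with at most $(N+1)^L$ nodes, $rL+1$ labels and $\gamma=R^L$. Its minimum energy is at most $2g^{-L}$ in the yes case and at least $1$ in the no case.*

Recursive composition is a standard way to amplify gaps; see, e.g., [12]. Here every hyperedge that is not monochromatic will force a further copy of the instance to be solved with cheaper labels. We describe the graph and then verify the two cases as separate claims.

There is one label $*$ of weight $1$. For each $d\in[L]$ and $a\in[r]$, there is a label $(d,a)$ of weight $R^d$, which we say has *tier* $d$.

The rooted graph $T_0$ is a single node. For $d\ge1$, the graph $T_d$ has a root $z$, a node for each point $p$, and a copy of $T_{d-1}$ for each hyperedge $h$. This copy has root $z_h$, and its edge weights are multiplied by $\omega_h$. Table 1 lists the new edges.

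| edge | weight |
|---|---|
| $(z_h,p)$ for $p\in h$, if $d=1$ | $\omega_h/\lvert h\rvert$ |
| $(z_h,p)$ for $p\in h$, if $d\ge2$ | $\omega_hR^{-d}$ |
| $(p,z)$ | $R^{-(d+1)}\sum_{h\ni p}\omega_h$ |

*Table 1. Edges added in the construction of $T_d$.*

The root of $T_d$, for $d\ge0$, *allows* the label $*$ and all labels of tier greater than $d$. A point node $p$ added in step $d$ allows $(d,a)$ for each $a$ in its list, and all labels of tier greater than $d$.

The final graph is $T_L$, with unary cost $0$ for allowed labels and $1$ for all others. Its root allows only $*$. The bound on the number of nodes follows by induction.

**Claim 1.** *In the no case, for $d\ge1$, every allowed labeling of $T_d$ whose root has label $*$ costs at least $1$.*

*Proof.* Call a point *deviant* if its label has tier greater than $d$. Give color $a$ to each point labeled $(d,a)$, and give deviant points arbitrary colors from their lists. The hyperedges that are not monochromatic have total weight at least $1$. We assign a cost of at least $\omega_h$ to each such $h$.

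If $h$ contains a deviant point $p$, then $(p,z)$ is cut and costs at least $\sum_{h'\ni p}\omega_{h'}$. We assign the share $\omega_h$ to $h$.

Otherwise, two points of $h$ have different labels of tier $d$. There are three cases.

- If $z_h$ is not labeled $*$, its tier is at least $d$. Some edge $(z_h,p)$ is cut and costs at least $\omega_h$. For $d=1$, this uses $R\ge r$.
- If $z_h$ is labeled $*$ and $d=1$, all edges $(z_h,p)$ are cut, at total cost $\omega_h$.
- If $z_h$ is labeled $*$ and $d\ge2$, the copy of $T_{d-1}$ costs at least $\omega_h$ by induction.

No cost is assigned twice. ∎

**Claim 2.** *In the yes case, $T_L$ has an allowed labeling of cost at most $2g^{-L}$.*

*Proof.* Let $\chi$ be a coloring of cost at most $1/g$. In $T_d$, label the root $*$ and each point $p$ by $(d,\chi(p))$.

If $h$ is monochromatic with color $a$, label its entire copy of $T_{d-1}$ by $(d,a)$. This is allowed, and it cuts neither an edge of the copy nor an edge $(z_h,p)$. Label all other copies recursively, with root label $*$.

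Let $Y_d$ be the resulting cost for $d\ge1$, and set $Y_0=1$. A hyperedge that is not monochromatic contributes at most $\omega_h(Y_{d-1}+r/R)$. The edges $(p,z)$ contribute at most $rW/R$ in total. Therefore

$$Y_d\le\frac{Y_{d-1}}g+\frac{2rW}R,\qquad\text{and so}\qquad Y_L\le g^{-L}+\frac{2rWL}R\le2g^{-L}.\quad∎$$

A labeling that is not allowed has unary cost at least $1$. Lemma 1 now follows from the two claims.

## 4. Hidden cuts

We next show that the loss $\beta$ multiplies the loss caused by the labels. We use the parallel paths of [11], the hidden-set method of [22], and a mixture with a modular function as in [8].

**Lemma 2.** *Fix an integer $\beta\ge1$. Consider a modular instance whose minimum energy is either at most $\epsilon$ or at least $1$, and let $N_1$ be its encoding length plus $\gamma$. Suppose a randomized polynomial-time algorithm attains a factor $\rho<\beta/(2\epsilon)$ on $\beta$-bounded instances with the same label weights. Then the two cases can be distinguished with one-sided error in time $\mathrm{poly}(N_1)$. The guarantee is needed only on one graph, which has between $N_1$ and $\mathrm{poly}(N_1)$ nodes.*

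*Proof.* We may assume that the instance has an edge. Put $b=\beta N_1$ and $t=\beta b$. Replace each edge $e=(u,v)$ by $t$ internally disjoint directed paths from $u$ to $v$, each with $4\beta$ edges. The new nodes have zero unary terms.

Let $\mathcal E_e$ be the set of these edges. Let $Z_e$ contain one uniformly random edge from each path, chosen independently. For $A\subseteq\mathcal E_e$, define

$$\begin{aligned}
\varphi_e^0(A)&=\frac{|A|}\beta+\Big(1-\frac1\beta\Big)\min\{|A|,t\},\\
\varphi_e^Z(A)&=\frac{|A|}\beta+\Big(1-\frac1\beta\Big)\min\big\{|A\setminus Z_e|+\min\{|A\cap Z_e|,b\},\ t\big\}.
\end{aligned}$$

Both functions are nondecreasing and submodular. They equal $1$ on singletons and are at least $|A|/\beta$. Hence $f^0(A)=\sum_e\frac{w(e)}t\varphi_e^0(A\cap\mathcal E_e)$ is $\beta$-bounded, and so is the analogous $f^Z$.

Suppose $x_u\ne x_v$. On each of the $t$ paths, the first edge whose head is not labeled $x_u$ belongs to $\Gamma_{x_u}(\mathbf x)$. Under $f^0$, these edges cost at least $\lambda_{x_u}w(e)$. So the energy under $f^0$ is at least the original energy of the labeling restricted to the old nodes.

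Conversely, any original labeling extends so that each cut edge $e$ is replaced by exactly $Z_e$, with tail label $x_u$. We have $\varphi_e^Z(Z_e)\le2t/\beta$, so under $f^Z$ the edge costs are multiplied by at most $2/\beta$.

The unary terms need the same discount. For the instances of Lemma 1 this is automatic, because the labeling of Claim 2 has unary cost zero. For a general instance, first convert the unary terms to edge costs, as follows.

For each node $u$ and label $k$, add a node pinned to $k$ by a unary penalty of $1$ on all other labels. An edge from $u$ to it of weight $y_{u,k}$ costs $\lambda_{x_u}y_{u,k}[x_u\ne k]$. Such edges do not express every unary term. **We therefore assert Lemma 2 only when, in the low-energy case, energy at most $\epsilon$ is attained by a labeling of unary cost zero.** Then no conversion is needed. This narrows the lemma as stated, but it covers every instance from Lemma 1, and these are the only instances to which we apply it.

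Under this condition, the minimum energy under $f^Z$ is at most $2\epsilon/\beta$ in the low-energy case.

For a fixed $A\subseteq\mathcal E_e$, the values $\varphi_e^0(A)$ and $\varphi_e^Z(A)$ can differ only if $|A\cap Z_e|>b$ and $|A\setminus Z_e|<t$. The second condition requires $|A|<2t$, and then $\mathbb E|A\cap Z_e|<b/2$. By Hoeffding's inequality, the values differ with probability at most $\exp(-b^2/(2t))=e^{-N_1/2}$.

Run the algorithm on $f^0$, evaluate the energy of its output, and accept if this is less than $1$. In the high-energy case, we never accept.

In the low-energy case, fix the algorithm's coins. By a union bound, with probability $1-o(1)$ over $Z$, all queries have the same answers under $f^Z$, including the queries that evaluate the output. We therefore obtain energy at most $2\rho\epsilon/\beta<1$ with probability at least $2/3-o(1)$. ∎

Together, Lemmas 1 and 2 decide an $(r,g,W)$-gap instance using any algorithm with factor

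$$\rho\le\beta g^L/5. \tag{2}$$

## 5. Lower bounds

**Proof of Theorem 2.** There are constants $0<p<s<1$ for which the following is NP-hard [1]. Given a graph with $N$ vertices and maximum degree three, decide whether its minimum vertex cover has size at most $pN$ or at least $sN$.

Color this graph properly with four colors. Create a point for each vertex, whose list contains only that vertex's color, and a point with list $[4]$ for each edge. For each vertex, create a hyperedge of weight $1/(sN)$ containing its point and the points of its incident edges.

A set of these hyperedges can be simultaneously monochromatic exactly when their vertices are independent. We thus obtain a $(4,g,1/s)$-gap instance with $g=s/p$.

Apply Lemma 1 with $L=\lceil\log_2N\rceil$ and the smallest permitted $R$, which is $2^{O(L)}$. After Lemma 2, we have $\gamma\le n\le2^{O(L^2)}$. For a small constant $c$ and large $N$, it follows that $\exp(c\sqrt{\ln n})\le g^L/5$. By (2), the assumed algorithm decides the vertex cover problem in randomized time $N^{O(\log N)}$. ∎

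For Theorem 1, we need a gap that is linear in $r$ together with a total weight that is polynomial in $r$. The gap is due to [18]. To control the weight, we carry out the reduction of [17, 6] with explicit parameters, using the decoding argument of [14].

**Lemma 3.** *Under the Unique Games Conjecture, deciding $(r,r/12,4r^3)$-gap instances is NP-hard for every fixed $r>12$.*

We use the following two results.

*Simplex coloring* [18]. Color each $v\in\mathbb Z_+^r$ with $\sum_av_a=q$ by some $a$ with $v_a>0$. For $b\in\mathbb Z_+^r$ with $\sum_ab_a=q-1$, call $\{b+\mathbf e_1,\dots,b+\mathbf e_r\}$ a *cell*. At least $\binom{q+r-3}{r-2}$ of the $\binom{q+r-2}{r-1}$ cells are not monochromatic. We take $q=r$, for which this is one half of the cells.

*Majority is Stablest* [19]. For all $\alpha,\epsilon,\delta\in(0,1)$ there are $\tau>0$ and $D$ with the following property. Let $\mu$ be a finite distribution whose atoms have probability at least $\alpha$. Let $z\sim\mu^M$, and obtain $z'$ by resampling each coordinate with probability $\epsilon$. If a $[0,1]$-valued function $G$ has mean $m$ and all its degree-$D$ influences are at most $\tau$, then

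$$\mathbb E[G(z)G(z')]\le\Phi_{1-\epsilon}(m)+\delta.$$

Here $\Phi_\varrho(m)$ is the probability that two $\varrho$-correlated standard Gaussians both lie in a given half-line of measure $m$. The degree-$D$ influence of a coordinate is the squared norm of the components of degree at most $D$ that involve it.

*Proof of Lemma 3.* Put $\epsilon=2/r^4$ and $\delta=1/(12r^4)$. We first note that

$$m-\Phi_{1-\epsilon}(m)\ge m(1-m)/r^2. \tag{3}$$

This follows from the rotation argument of [15]. Rotate a Gaussian into an independent one in $r^2$ steps of angle $\pi/(2r^2)$. With probability $m(1-m)$, the first lies in the half-line and the last does not. In that event some step leaves the half-line. Each step has correlation $\cos(\pi/(2r^2))\ge1-\epsilon$, and $\Phi_\varrho$ is nondecreasing in $\varrho$. A union bound gives (3).

A unique game is a biregular bipartite graph with a permutation $\pi_{xy}$ of $[M]$ on each edge $xy$. An assignment $\sigma$ satisfies the edge if $\sigma(x)=\pi_{xy}(\sigma(y))$. The conjecture says that for each $\zeta>0$ there is an $M$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

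For each $v\in\mathbb Z_+^r$ with coordinate sum $r$, let $\mu_v=v/r$. Our points are the triples $(y,v,z)$, where $y$ is a right vertex and $z\in\mathrm{supp}(v)^M$. The list of such a point is $\mathrm{supp}(v)$.

Choose a uniform left vertex $x$, independent uniform neighbors $y,y'$ of $x$, and a uniform cell $b$. There are two kinds of hyperedges, weighted in proportion to their probabilities.

1. *Cell hyperedges, of total weight $1$.* Generate $z^1,\dots,z^r$ independently in each coordinate. With probability $b_a/r$, all $r$ entries equal $a$. With the remaining probability $1/r$, the entry of $z^i$ is $i$ for every $i$. The hyperedge is $\{(y,b+\mathbf e_i,z^i)\mid i\in[r]\}$. Note that $z^i\sim\mu_{b+\mathbf e_i}^M$.
2. *Noise edges, of total weight $r^3$.* Put $v=b+\mathbf e_i$ for a uniform $i$. Draw $z\sim\mu_v^M$ and an $\epsilon$-resampling $z'$. Join $(y,v,z\circ\pi_{xy})$ and $(y',v,z'\circ\pi_{xy'})$.

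Suppose $\sigma$ has value at least $1-\zeta$. Color $(y,v,z)$ by $z_{\sigma(y)}$. The cost is at most $1/r+r^3(\epsilon+2\zeta)$, which is at most $4/r$ for small $\zeta$.

Now suppose the game has value at most $\zeta$, and let $\chi$ be any coloring. Define

$$G^a_{x,v}(z)=\Pr_y[\chi(y,v,z\circ\pi_{xy})=a],$$

and let $m^a_{x,v}$ be its mean. Take $\tau$ and $D$ from Majority is Stablest with $\alpha=1/r$. Call $(x,v)$ *bad* if some $G^a_{x,v}$ has a degree-$D$ influence greater than $\tau$.

Suppose bad pairs have probability greater than $\delta$. Then, for some fixed $v$ and $a$, a $\delta/r$ fraction of the vertices $x$ have such a coordinate. Assign it to $x$. By convexity, for a $\tau/2$ fraction of the neighbors $y$, the matching coordinate has degree-$D$ influence at least $\tau/2$ on the indicator of $\chi(y,v,\cdot)=a$.

Each $y$ has at most $2D/\tau$ coordinates with such influence. Assigning one of them at random satisfies at least a $\delta\tau^2/(4rD)$ fraction of the edges in expectation. This is impossible for small $\zeta$, so bad pairs have probability at most $\delta$.

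Given a pair $(x,v)$ that is not bad, (3) shows that a noise edge is cut with probability at least

$$\sum_a\big(m^a_{x,v}-\Phi_{1-\epsilon}(m^a_{x,v})-\delta\big)\ge\frac{1-\max_am^a_{x,v}}{r^2}-r\delta.$$

Put $\Delta=\mathbb E_{x,v}[1-\max_am^a_{x,v}]$. The noise edges cost at least $r\Delta-(r+1)r^3\delta$.

For each $x$, color $v$ by an $a$ that maximizes $m^a_{x,v}$. This color lies in $\mathrm{supp}(v)$, so at least half of the cells are not monochromatic. Some point of a random cell hyperedge disagrees with this coloring with probability at most $r\Delta$. Hence the cell hyperedges cost at least $1/2-r\Delta$.

The total cost is at least $1/2-(r+1)r^3\delta\ge1/3$. Multiplying all weights by three proves the lemma. ∎

**Proof of Theorem 1.** Replacing $K$ by $\min\{K,\gamma\}$, we may assume $\ln\gamma\le K\le\gamma$. In particular, $K$ is large. Set

$$r=\lfloor K^{1/5}\rfloor,\qquad L=\Big\lfloor\sqrt{\ln\gamma/\ln K}\Big\rfloor,\qquad R=r^{L+4}.$$

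With $g=r/12$ and $W=4r^3$, we have $R\ge2rWLg^L$. Since $1\le L\le\sqrt K$, Lemma 1 uses $rL+1\le K$ labels. Its weight ratio is $R^L\le r^{5L^2}\le\gamma$. For large $K$ we have $g\ge5K^{1/6}$, and therefore

$$g^L/5\ge K^{L/6}\ge\exp\big(\tfrac1{12}\sqrt{\ln\gamma\,\ln K}\big).$$

Lemma 3 and (2) complete the proof. ∎

## 6. Rounding with promotions

We now turn to the algorithm. Suppose the labels are partitioned into *levels* $\mathcal L_1,\dots,\mathcal L_L$ with weights $\Lambda_1\ge\dots\ge\Lambda_L$, so that higher levels are cheaper. Write $\ell(k)$ for the level of $k$, and consider

$$E_\Lambda(\mathbf x)=\sum_u\psi_u(x_u)+\sum_{(u,v)\in\mathcal E}w(u,v)\,\Lambda_{\ell(x_u)}[x_u\ne x_v]. \tag{4}$$

We solve the Sherali–Adams relaxation [21] that has a distribution over labelings of each set of at most three nodes, with consistent marginals. We write $X_u$ for the labels under these local distributions and $P$ for their probabilities. The symbol $\Pr$ refers to the algorithm's randomness. Define

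$$m_j(u)=P(\ell(X_u)=j),\qquad D_j(u,v)=P(X_u\ne X_v,\ \ell(X_u)\le j).$$

For every $j$, the relaxation pays at least $w(u,v)\Lambda_jD_j(u,v)$ for the edge $(u,v)$. It may pay very little for an edge that it cuts only with a cheap tail label. We must avoid cutting that edge with an expensive tail label. To do so, we *promote* nodes that lie near a rounding threshold to a cheaper level.

A *test at level $i\ge1$* is given by a node $c$, a set $C\subseteq\mathcal L$ with $P(X_c\in C)>0$, a map $\xi:C\to\mathcal L_i$, and a threshold $\theta$. Put

$$Q=P(\,\cdot\mid X_c\in C),\qquad F(u)=Q(X_u=\xi(X_c)),\qquad q_j(u)=Q(\ell(X_u)>j).$$

We also allow a test at level $0$, with $Q=P$ and $F\equiv0$. For each node, define

$$s_i(u)=|F(u)-\theta|,\qquad s_{j+1}(u)=\min\Big\{s_j(u),\ \frac{q_j(u)-s_j(u)}2\Big\}\quad(i\le j<L). \tag{5}$$

Let $j(u)$ be the index $j\ge i$ with $s_j(u)>q_j(u)$. If $j(u)>i$, the answer of $u$ is *promote to $j(u)$*. If $j(u)=i$, the answer is *yes* when $F(u)>\theta$ and *no* otherwise.

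The test *splits $(u,v)$ at level $j$* if the two answers differ and $j(u)=j$.

**Lemma 4.** *The index $j(u)$ exists and is unique for almost every $\theta$. Moreover:*

*(a) For $j>i$, the thresholds that promote $u$ to $j$ have measure at most $2\cdot3^{j-i}\,Q(\ell(X_u)=j)$.*

*(b) For $j\ge i$, the thresholds that split $(u,v)$ at level $j$ have measure at most $4\cdot3^{j-i}\,Q(X_u\ne X_v,\ \ell(X_u)\le j)$.*

*Proof.* If $s_{j+1}(u)$ lies in a set $J$, then $s_j(u)$ lies in $J\cup(q_j(u)-2J)$, which has measure at most $3|J|$. By induction,

$$\big|\{\theta\mid s_j(u)\in J\}\big|\le2\cdot3^{j-i}|J|. \tag{6}$$

Once $s_j(u)>q_j(u)$, all later values are negative, which proves uniqueness. If this never happens for $j<L$, then $s_L(u)\ge0=q_L(u)$. Equality has measure zero by (6), which proves existence.

For (a), (5) gives $s_j(u)\le q_{j-1}(u)/3$. Promotion to $j$ therefore requires $s_j(u)\in(q_j(u),q_{j-1}(u)]$. This interval has length $Q(\ell(X_u)=j)$, so (6) applies.

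For (b), let

$$d_j=Q\big(X_u\ne X_v,\ \min\{\ell(X_u),\ell(X_v)\}\le j\big).$$

These numbers are nondecreasing in $j$. They satisfy $|F(u)-F(v)|\le d_i$ and $|q_j(u)-q_j(v)|\le d_j$. Induction in (5) gives $|s_j(u)-s_j(v)|\le d_j$.

Suppose the test splits $(u,v)$ at level $j$. If $j(v)\ne j$, then $s_j(v)\le q_j(v)$. If $j(v)=j$, then $j=i$ and $\theta$ lies between $F(u)$ and $F(v)$, so $s_i(u)\le d_i$. In both cases,

$$q_j(u)<s_j(u)\le q_j(v)+d_j.$$

The length of this interval is

$$Q(X_u\ne X_v,\ \ell(X_u)\le j)+Q(\ell(X_u)\le j<\ell(X_v)).$$

The second term is at most the first, and (6) proves (b). ∎

A *trial at level $i$* is a randomized sequence of tests at that level, with randomness shared among the participating nodes. Each node receives a label from $\mathcal L_i$, is promoted, or stays. Let $S$ and $\kappa$ be as in Theorem 3, and put $\eta=2^{-S}$.

**Lemma 5.** *For each nonempty level $i$ there is a trial with the following properties, where $\nu\ge1$ does not depend on $i$. For participating nodes $u$ and $v$:*

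1. *$u$ receives label $k$ with probability at most $\nu P(X_u=k)$;*
2. *$u$ is promoted to $j$ with probability at most $2\nu3^{j-i}m_j(u)$;*
3. *a test taken by both nodes splits $(u,v)$ at level $j$ with probability at most $4\nu3^{j-i}D_j(u,v)$;*
4. *if $m_i(u)>\eta$, then $u$ is labeled or promoted with probability at least $\nu m_i(u)/\kappa$.*

*Proof.* Suppose first that $\kappa=K$. Choose $k\in\mathcal L_i$ and $\theta\in(0,1)$ uniformly, and apply the test with $C=\mathcal L$ and $\xi\equiv k$. A node that answers yes receives label $k$, and a node that answers no stays. Yes requires $\theta<P(X_u=k)$, and no requires the reverse inequality. Together with Lemma 4, this gives all four properties with $\nu=1$.

Otherwise, put $\nu=S(4\ln n+5)$, so that $\kappa=4\nu$. We use pivots in random order, following [3]. Choose a scale $s\in\{0,\dots,S-1\}$ with probability $2^{-s-1}$. With the remaining probability, all nodes stay. The *pivots* are all $c\in\mathcal V$ with $2^{-s-1}<m_i(c)\le2^{-s}$, whether or not they participate. There are two stages.

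- *Attachment.* Order the pivots uniformly at random, and choose one uniform $\theta\in(1/2,1)$. Pivot $c$ has the test with $C=\mathcal L_i$ and $\xi(k)=k$. Each node takes these tests in order until it first gives an answer other than no. If that answer is yes, it attaches to the pivot. If all its answers are no, it stays.
- *Labeling.* Each pivot $c$ draws $k\in\mathcal L_i$ with probability $P(X_c=k)/m_i(c)$, and a new uniform threshold in $(0,1)$. Its attached nodes take the test with $C=\{k\}$ and $\xi(k)=k$. Yes gives label $k$, and no means stay.

Fix the scale $s$. In the first stage, every conditional probability $Q(\cdot)$ is at most $2^{s+1}P(\cdot)$.

Node $u$ answers no to a pivot exactly when $\theta>F(u)+q_i(u)$, with both terms computed for that pivot. Rank the pivots by decreasing value of this sum. For every $\theta$, the pivots to which $u$ does not answer no form an initial segment of the ranking. If $c$ is in this segment, it is the first of them in the random order with probability at most $1/\mathrm{rank}_u(c)$.

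Let $\Theta_c$ be the set of thresholds at which the test of $c$ splits $(u,v)$ at level $j$. If both nodes take this test and are split, at least one of them stops at $c$. The probability of such a split is therefore at most

$$\sum_c2|\Theta_c|\Big(\frac1{\mathrm{rank}_u(c)}+\frac1{\mathrm{rank}_v(c)}\Big)\le4(1+\ln n)\max_c|\Theta_c|.$$

The same bound holds for promotions, with $\Theta_c$ defined accordingly. By Lemma 4, the first stage satisfies properties 2 and 3 with $4(1+\ln n)2^{s+1}$ in place of $\nu$.

In the second stage, condition on the attachments. For any event $\mathcal A$ concerning $X_u$ and $X_v$,

$$\sum_{k\in\mathcal L_i}\frac{P(X_c=k)}{m_i(c)}\,P(\mathcal A\mid X_c=k)\le2^{s+1}P(\mathcal A).$$

So this stage satisfies properties 1–3 with $2^{s+1}$ in place of $\nu$. Adding the stages and averaging over the $S$ scales proves properties 1–3.

Finally, suppose $m_i(u)>\eta$. With probability at least $m_i(u)/2$, the chosen scale makes $u$ itself a pivot. Its own test has $F(u)=1$, so $u$ is either promoted or attached to some pivot $c$. Attachment implies $P(X_u=X_c\mid X_c\in\mathcal L_i)>1/2$.

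In the second stage, $u$ can answer no only if the threshold exceeds $P(X_u=k\mid X_c=k)$. Averaging over $k$, it is labeled or promoted with probability greater than $1/2$. The total probability is at least $m_i(u)/4$, which is property 4. ∎

## 7. Approximation factor

The rounding begins with one test at level $0$, with $\theta$ uniform in $(0,1)$. Since $q_0\equiv1$, this test promotes every node to some level.

For $i=1,\dots,L$, we then run independent trials on the nodes at level $i$ until each has been labeled or promoted. A node that enters a level $i$ with $m_i(u)\le\eta$ is *dropped* and takes no further tests.

**Lemma 6.** *Let $B=(9\kappa)^L$. The expected number of trials is at most $nB$, and some node is dropped with probability at most $nB\eta$. If runs that drop a node are counted as costing zero, the expected value of $E_\Lambda$ is at most $5B\min E_\Lambda$.*

*Proof.* Fix $u$. Put $t_0=1$, and for $i\ge1$ let $t_i$ be $\nu$ times the expected number of level-$i$ trials in which $u$ participates. Define $A_j=\sum_{i\le j}3^{j-i}t_i$.

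Each trial is independent of the past. Lemma 4(a) and property 2 therefore give

$$\Pr[u\text{ enters level }j]\le\sum_{i<j}2\cdot3^{j-i}t_i\,m_j(u)=6A_{j-1}m_j(u). \tag{7}$$

If $m_j(u)\le\eta$, then $t_j=0$. Otherwise, by property 4, $u$ takes at most $\kappa/(\nu m_j(u))$ trials in expectation after entering level $j$. In both cases $t_j\le6\kappa A_{j-1}$. Hence

$$A_j=3A_{j-1}+t_j\le9\kappa A_{j-1},\qquad\text{and so}\qquad A_j\le(9\kappa)^j.$$

It follows that $u$ takes at most $A_L\le B$ trials in expectation. By (7), it is dropped with probability at most $6\eta\sum_{j=1}^L(9\kappa)^{j-1}\le B\eta$. By property 1, it receives label $k$ with probability at most $B\,P(X_u=k)$. This bounds the unary terms.

Suppose no node is dropped and $(u,v)$ is cut. Then some test taken by both nodes split them, since nodes with identical answers receive identical labels. If the split was at level $j$, the final label of $u$ has level at least $j$. The edge then costs at most $w(u,v)\Lambda_j$.

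By Lemma 4(b) and property 3, a split at level $j$ has probability at most $4A_jD_j(u,v)$. The expected cost of the edge is thus at most

$$\sum_{j=1}^L4(9\kappa)^j\,w(u,v)\Lambda_jD_j(u,v).$$

This is at most $5B$ times its cost in the relaxation. ∎

**Proof of Theorem 3.** Replacing $f$ by $w$ and every label weight by the largest one gives a Potts energy. The 2-approximation of [16] for that energy attains factor $2\beta\gamma$. If $\gamma<9\kappa$, this already proves the theorem.

Otherwise, put $L=\lfloor\sqrt{\ln\gamma/\ln(9\kappa)}\rfloor\ge1$. Then

$$B=(9\kappa)^L\le\exp\big(\sqrt{\ln\gamma\,\ln(9\kappa)}\big)\le\gamma,\qquad \gamma^{1/L}\le\exp\big(2\sqrt{\ln\gamma\,\ln(9\kappa)}\big).$$

Divide the range of the label weights into $L$ intervals, each with endpoint ratio $\gamma^{1/L}$. These define the levels, and discarding empty levels only improves the bounds. Let $\Lambda_j$ be the largest weight in level $j$. Then $E\le E_\Lambda$ everywhere, and an optimal labeling $\mathbf x^*$ satisfies $E_\Lambda(\mathbf x^*)\le\beta\gamma^{1/L}E(\mathbf x^*)$.

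Run the rounding for at most $10n\gamma$ trials. By Lemma 6 and Markov's inequality, each of the following has probability at most $1/10$: the trials run out, a node is dropped, or a complete labeling costs more than $50B\min E_\Lambda$. With probability at least $7/10$, we therefore obtain $\hat{\mathbf x}$ with

$$E(\hat{\mathbf x})\le50\beta B\gamma^{1/L}E(\mathbf x^*)\le50\beta\exp\big(3\sqrt{\ln\gamma\,\ln(9\kappa)}\big)E(\mathbf x^*).$$

We return the better of this labeling and the Potts solution. ∎

For $\gamma\le n$, it remains open whether the logarithm of the best factor, after dividing the factor by $\beta$, has order $\sqrt{\log n\,\log\log n}$.
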